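\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A Square Law for Ensembles of Recurrent Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Recurrent Value Function (RVF) reduces sensor noise by smoothing value estimates along the trajectory, with an emphasis function that weights each observation. We determine how accurate this can be when the hidden state changes at a small rate $\eps$. If the reward has two levels, the best sum of $m$ RVFs has mean squared error $\eps^{k/(k+1)+o(1)}$, where $k=\lfloor\sqrt m\rfloor$. Thus three RVFs have the same exponent as a moving average, four achieve $\eps^{2/3}$, and the next improvement needs nine. With any number of reward levels, no fixed number of RVFs reaches the order $\eps\log(1/\eps)$ of the Bayes filter, but $O(\log^2(1/\eps))$ RVFs do. With constant emphasis, the error stays of order $\sqrt\eps$ however many are used. Finally, for a single RVF on a symmetric two-state problem, we find an asymptotically optimal emphasis function in closed form, together with the sharp constant in its error.
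\end{abstract}

\section{Introduction}

An agent with noisy sensors must combine many observations to evaluate its current state. The usual approach is to maintain a belief or a recurrent hidden state, and to pass it through a value network. Thodoroff et al.\ \cite{rvf} proposed to smooth the output of the value network instead. Their Recurrent Value Function (RVF) is a running average of value estimates, in which a learned emphasis function decides how much each observation counts. They argue that deciding what to ignore can be easier than inferring the hidden state, and they report gains under Gaussian sensor noise.

This leaves open how much accuracy is lost by ignoring instead of inferring. Smoothing faces a tradeoff: a long average removes noise but reacts late when the value changes. An emphasis function sees only the current observation, which under noise never reveals a change with certainty. It is therefore unclear whether emphasis can improve the tradeoff by more than a constant factor.

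We show that it can, but only when several emphasis functions work together. We consider sums of RVFs that never interact, in an environment whose hidden state switches at rate $\eps$. Their noise can be made to cancel while their response to a switch survives. For two reward levels, reaching the exponent $k/(k+1)$ takes exactly $k^2$ RVFs.

Our contributions are the following. We prove a lower bound that holds for arbitrary emphasis and value functions. We give a matching construction, whose constants are uniform enough to reach the order of the Bayes filter. We also solve the single-RVF problem to leading order in the symmetric case, which identifies the observations that deserve emphasis.

\section{Technical Background}

We evaluate a fixed policy $\pi$. It induces a stationary Markov chain $(s_t)_{t\in\mathbb Z}$ on a finite set $\mathcal S$, with transition matrix $P$. The reward is $r:\mathcal S\to\R$, the discount is $\gamma\in[0,1)$, and the value function is $V^\pi=(I-\gamma P)^{-1}r$. The estimator reads only observations $o_t\in\mathcal O$. Given the states, these are independent with $o_t\sim\nu_{s_t}$. We write $\E_i$ for integration against $\nu_i$.

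An RVF \cite{rvf} consists of an emphasis function $\beta:\mathcal O\to[0,1]$ and a function $V:\mathcal O\to\R$. Its estimate is
\begin{equation}\label{eq:rvf}
V^\beta_t=\beta(o_t)V(o_t)+(1-\beta(o_t))V^\beta_{t-1}.
\end{equation}
We allow all measurable pairs such that $\E_i\beta>0$ and $\E_i(\beta V)^2<\infty$ for every $i$. We use the stationary solution
\begin{equation}\label{eq:series}
V^\beta_t=\sum_{n\ge0}\beta(o_{t-n})V(o_{t-n})\prod_{0\le l<n}(1-\beta(o_{t-l})).
\end{equation}
The series converges geometrically in $L^2$, uniformly over the hidden path.

\section{Ensembles of Recurrent Value Functions}

An \emph{ensemble} of size $m$ consists of RVFs $(\beta_j,V_j)$, $1\le j\le m$, which we call \emph{heads}. Its estimate is $U_t=\sum_jV^{\beta_j}_t$. Weights and a constant offset can be absorbed into the $V_j$, so this covers averages and all other affine combinations. We study the smallest value of the loss used in \cite{rvf}:
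\begin{equation}
\LL_m=\inf_{(\beta_j,V_j)_{j\le m}}\E\big[(V^\pi(s_t)-U_t)^2\big].
\end{equation}
The heads may depend on everything about the environment, and their size is not restricted.

Our construction estimates an indicator $z:\mathcal S\to\{0,1\}$. Suppose that $f:\mathcal O\to\R$ is bounded and $\E_if=z(i)$ for all $i$. Choose a step $h>0$ and distinct rates $\xi_1,\dots,\xi_k$ close to $1$. The \emph{grid ensemble} has one head for each pair $(a,b)\in\{1,\dots,k\}^2$:
\begin{equation}\label{eq:grid}
\kappa_{ab}=\xi_a(1-f)+\xi_bf,\qquad
\beta_{ab}=1-e^{-h\kappa_{ab}},\qquad
V_{ab}=\lambda_a\lambda_b\frac{\xi_bf}{\kappa_{ab}}.
\end{equation}
Here $\lambda_a=\prod_{b\ne a}\xi_b/(\xi_b-\xi_a)$ are the weights of Richardson extrapolation to rate zero.

Head $(a,b)$ forgets at rate about $h\xi_a$ while $z=0$, and at rate about $h\xi_b$ while $z=1$. So the heads in a row share a memory length in the first case, and the heads in a column share one in the second. The weights cancel the leading noise terms along both rows and columns.

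\subsection*{Asymptotic error}

The first assumption says that the hidden state persists long enough for smoothing to help.

\begin{assumption}\label{as:chain}
$P=I+\eps Q$, where $Q$ is an irreducible rate matrix with $|Q_{ii}|\le1$. The reward takes $\ell\ge2$ distinct values.
\end{assumption}

The second says that the sensor is informative, but that no single reading is decisive.

\begin{assumption}\label{as:sensor}
The laws $\nu_i$ are linearly independent and mutually absolutely continuous. Each likelihood ratio $d\nu_i/d\nu_j$ has finite moments of all orders under $\nu_j$.
\end{assumption}

This holds when Gaussian noise of fixed covariance is added to distinct state vectors. It also holds for Laplace noise and for positive emission matrices of rank $|\mathcal S|$. In these last two cases the likelihood ratios are bounded. Both assumptions are in force throughout. We fix $Q,r,\gamma$ and the sensor, and all bounds are for sufficiently small $\eps$.

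\begin{theorem}[Square law]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] Fix $m$ and let $k=\lfloor\sqrt m\rfloor$. Then $\LL_m\ge\eps^{k/(k+1)+o(1)}$. If the likelihood ratios are bounded, then $\LL_m\ge c_m\eps^{k/(k+1)}$ with $c_m>0$.
\item[(b)] There is a constant $C$, independent of $k$ and $\eps$, such that
\[
\LL_{(\ell-1)k^2}\le Ck\,\eps^{k/(k+1)}\qquad\text{for all integers }1\le k\le\log(1/\eps).
\]
For $k=1$, one head suffices for every $\ell$.
\end{itemize}
In particular, if $\ell=2$, then for every $m$,
\[
\lim_{\eps\to0}\frac{\log\LL_m}{\log\eps}=\frac{\lfloor\sqrt m\rfloor}{\lfloor\sqrt m\rfloor+1}.
\]
For every $\ell$, at most $(\ell-1)\log^2(1/\eps)$ heads achieve loss $O(\eps\log(1/\eps))$.
\end{theorem}

The proofs are in Appendices \ref{app:lower} and \ref{app:upper}. The idea of (a) is to represent a head by the point $(\E_0\beta,\E_1\beta)$, for two states $0$ and $1$ of different reward. An ensemble becomes a signed measure on $m$ points of the plane. A quick response to a switch forces the fast heads to carry nonzero total mass. Low noise forces the moments of order $(a,b)$ to be small whenever $1\le\min(a,b)\le k$. These requirements conflict, because the moments with $ab\le m$ control any measure on $m$ points. The difficulty is that points may nearly collide, carry huge weights and lie on many time scales. Our estimates are uniform in all three respects.

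The next proposition gives three points of comparison. Parts (a) and (b) are versions of classical filtering facts. We prove all three in Appendix \ref{app:base}, so that they hold under our assumptions.

\begin{proposition}\label{prop:base}
\leavevmode
\begin{itemize}
\item[(a)] Every function of the observation history has loss at least $c\,\eps\log(1/\eps)$.
\item[(b)] Every ensemble whose emphasis functions are constants has loss at least $c\sqrt\eps$, with $c>0$ independent of $m$.
\item[(c)] Let $\ell=2$ and fix $k$. Some recurrence $H_t=\Gamma(o_t)H_{t-1}+b(o_t)$ in $\R^{2k-1}$, with triangular $\Gamma$ and an affine readout, has loss $O(\eps^{k/(k+1)})$.
\end{itemize}
\end{proposition}

\begin{table}[h]
\centering
\caption{Order of the optimal loss for two reward levels and bounded likelihood ratios}
\medskip
\begin{tabular}{lc}
\toprule
Estimator & Loss\\
\midrule
Any number of heads with constant emphasis & $\eps^{1/2}$\\
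$1$ to $3$ heads & $\eps^{1/2}$\\
$4$ to $8$ heads & $\eps^{2/3}$\\
$9$ to $15$ heads & $\eps^{3/4}$\\
$\lfloor\log(1/\eps)\rfloor^2$ heads & $\eps\log(1/\eps)$\\
Bayes filter & $\eps\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{The best single emphasis function}

For one head, emphasis cannot change the exponent, but it does affect the constant. Write $v_i=r(i)/(1-\gamma)$.

\begin{theorem}\label{thm:one}
Let $\mathcal S=\{0,1\}$, $Q_{01}=Q_{10}=1$ and $L=d\nu_1/d\nu_0$. Suppose that the two chi-square divergences agree: $\E_0(L-1)^2=\E_1(L^{-1}-1)^2=\chi^2$. Then
\[
\LL_1=(1+o(1))\,(v_1-v_0)^2\sqrt{\eps/\chi^2}.
\]
This is attained by the following pair, with $V^*$ arbitrary where $L=1$:
\begin{equation}\label{eq:opt}
\beta^*=\min\Big\{1,\ \sqrt{\eps/\chi^2}\,\big(L+L^{-1}-2\big)\Big\},\qquad
V^*=v_0+(v_1-v_0)\frac{L}{L-1}.
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:one}, combines an exact equation for the stationary variance with the Hammersley--Chapman--Robbins inequality.

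\section{Related work}

RVFs \cite{rvf} are related to Natural Value Approximators \cite{nva}, which also learn how far to trust past estimates. The theory in \cite{rvf} concerns convergence of a tabular update with fixed emphasis. Anand and Precup \cite{ptd} prove convergence for a method that uses emphasis in the update, and they note that trajectory-dependent values are poorly understood. These works do not bound the best achievable error under noise.

For slowly switching chains, the Bayes rate $\eps\log(1/\eps)$ is due to Khasminskii and Zeitouni \cite{kz} for decoding and to Golubev \cite{golubev} for squared error. Tracking with a constant gain is analysed in \cite{yin}. The closest recent work is by Zhao et al.\ \cite{zhao}. They reach the Bayes order for decoding by smoothing log-likelihoods and then taking an arg max. That nonlinear last step is what output smoothing gives up, and Theorem \ref{thm:main} measures how many emphasis functions replace it. The preference for extreme likelihood ratios in Eq.\ \eqref{eq:opt} recalls the finite-memory tests of Hellman and Cover \cite{hc}.

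An ensemble is a minGRU layer \cite{mingru} with arbitrary input features and a fixed linear readout, so it is a diagonal selective state space model. Muca Cirone et al.\ \cite{cirone} characterize what such models approximate at unlimited width. The path integral in our upper bound has the form they identified. Their separation of diagonal from dense models, like the one for group tracking in \cite{shakerinava}, concerns what can be expressed at all. Ours concerns width: on the same task and for the same exponent, $k^2$ RVFs are necessary while $2k-1$ triangular coordinates suffice. Song \cite{song} shows that input gating does not improve the width exponent for a target that is linear in Gaussian inputs. Our target is nonlinear, and gating does improve the exponent. We know of no earlier determination of the filtering exponent of a gated recurrence at each width.

Finally, the monomials $X^aY^b$ with $(a+1)(b+1)\le m$ are known to interpolate on any $m$ points, a fact used in multivariate Prony methods \cite{sauer}. Lemma \ref{lem:mom} is a version of this fact that is uniform as the points collide.

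\section{Examples}

Both examples use the symmetric two-state chain and are solved analytically.

\subsection{Gaussian sensor noise}

Let the values be $v=\pm1$ and the observations be $\pm\mu+N(0,\sigma^2)$. Then $L=e^{2\mu o/\sigma^2}$ and $\chi^2=e^{4\mu^2/\sigma^2}-1$. Theorem \ref{thm:one} gives
\[
\beta^*(o)=\min\Big\{1,\ 4\sqrt{\eps/\chi^2}\,\sinh^2(\mu o/\sigma^2)\Big\},\qquad V^*(o)=\coth(\mu o/\sigma^2).
\]
Ambiguous readings are ignored, and emphasis grows exponentially with the evidence for either state until it reaches the cap. The best memoryless estimate of $v$ is $\tanh(\mu o/\sigma^2)$. The function to be smoothed is its reciprocal, which always lies outside $[-1,1]$.

\subsection{Four heads on a binary sensor}

Let $v_i=i$, and let the sensor flip the state with probability $1/4$. Here $\chi^2=4/3$ and $\beta^*$ is constant. So a single emphasis function gains nothing at leading order, and $\LL_1\sim\sqrt{3\eps}/2$.

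Now take $f(o)=2o-\frac12$, rates $\xi=(1,2)$ and weights $\lambda=(2,-1)$ in Eq.\ \eqref{eq:grid}, with the simpler emphasis $\beta_{ab}=h\kappa_{ab}$:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(a,b)$ & $\beta(0)$ & $\beta(1)$ & $V(0)$ & $V(1)$\\
\midrule
$(1,1)$ & $h$ & $h$ & $-2$ & $6$\\
$(1,2)$ & $h/2$ & $5h/2$ & $4$ & $-12/5$\\
$(2,1)$ & $5h/2$ & $h/2$ & $2/5$ & $-6$\\
$(2,2)$ & $2h$ & $2h$ & $-1/2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
Head $(a,b)$ equals $\lambda_a\lambda_bu_t$, where $u_t$ is bounded and
\[
u_t=(1-ha)u_{t-1}+hf(o_t)\big(b+(a-b)u_{t-1}\big).
\]
If the state stays at $0$, then $f(o_t)$ is centered and $\E u_t^2=O(h)$. Let $Z^a_t=(1-ha)Z^a_{t-1}+hf(o_t)$. The difference $u_t-bZ^a_t$ is driven by the martingale increments $h(a-b)f(o_t)u_{t-1}$, so its mean square is $O(h^2)$. The terms $bZ^a_t$ cancel in the sum because $\sum_b\lambda_bb=0$. In state $1$ the same argument applies to $1-u_t$, with $a$ and $b$ exchanged. Switches add $O(\eps/h)$ to the loss, so $h=\eps^{1/3}$ gives $O(\eps^{2/3})$.

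\section{Discussions and Future Work}

\paragraph{More reward levels:} For $\ell\ge3$ and $k\ge2$, the number of heads needed for the exponent $k/(k+1)$ lies between $k^2$ and $(\ell-1)k^2$. We have not determined it.

\paragraph{Growing ensembles:} The constants in Theorem \ref{thm:main}(a) depend on $m$. We have shown that the Bayes order requires $m\to\infty$, but not that $\log^2(1/\eps)$ heads are necessary.

\paragraph{Learning:} Our results concern the optimum of the loss. With the emphasis functions fixed, fitting the $V_j$ to Monte Carlo targets is a least squares problem. It may be badly conditioned, since the grid ensemble relies on large weights of opposite signs. Whether training the emphasis functions finds a grid is open.

\paragraph{Conclusion:} Smoothing outputs can match the order of accuracy of Bayesian inference, but no fixed number of emphasis functions is enough. With two reward levels, the error exponent improves exactly when the number of heads reaches a perfect square.

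\appendix
\section{Appendix}

The Bellman equation gives $V^\pi-v=\gamma\eps QV^\pi/(1-\gamma)=O(\eps)$. Replacing $V^\pi$ by $v$ therefore changes the square root of any loss by $O(\eps)$. This is negligible in all our statements, so we work with
\[
R=\E\big[(U_t-v_{s_t})^2\big].
\]
Positive constants $c,C$ may depend on $Q$, $v$ and the sensor. They never depend on $\eps$ or on the estimator.

By irreducibility there are two states, which we name $0$ and $1$, with $Q_{10}>0$ and $\Delta=|v_1-v_0|>0$. Let $N=\lfloor1/(2\eps)\rfloor$. The stationary distribution does not depend on $\eps$, and $(1-\eps)^N\ge1/2$. This gives the following fact.
\begin{itemize}
\item[(P)] A given state sequence with at most $N$ transitions has probability at least $c$ if it is constant. It has probability at least $c\eps$ if its only switch is from $1$ to $0$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:lower}

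In this subsection constants may also depend on $m$. We use the convention $0^0=1$.

\subsubsection{Two lemmas}

The first lemma extracts the slow part of a sum of exponentials.

\begin{lemma}\label{lem:sep}
Let $A(n)=\sum_{j=0}^m\alpha_j(1-x_j)^n$ with $x_j\in[0,1]$, and let $T$ be a positive integer. If $T=1$, let $J$ contain all indices. If $T\ge2$, suppose that no $x_j$ lies in $(\frac1{2T},\frac1T)$, and let $J=\{j:x_j\le\frac1{2T}\}$. Then for $0\le l\le m$,
\[
\Big|\sum_{j\in J}\alpha_j(Tx_j)^l\Big|^2\le\frac{C}{T}\sum_{n=T-1}^{(m+2)T}A(n)^2.
\]
\end{lemma}

\begin{proof}
We construct $H(z)=\sum_{n=T-1}^{(m+2)T}H_nz^n$ with $|H_n|\le C/T$ and $H(1-x_j)=(Tx_j)^l\mathbf 1_{j\in J}$. The sum on the left then equals $\sum_nH_nA(n)$, and Cauchy--Schwarz finishes the proof. For $T=1$, take $H(z)=(1-z)^l$.

For $T\ge2$, put $\zeta_j=(1-x_j)^T$. Then $\zeta_j\ge1/2$ for $j\in J$, and $\zeta_j\le e^{-1}<2/5$ otherwise. Let $\omega(\zeta)=T(1-\zeta^{1/T})$, so that $\omega(\zeta_j)=Tx_j$. We have
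\[
\frac{\omega(\zeta)}{1-\zeta}=\int_0^1\big(1-\theta(1-\zeta)\big)^{1/T-1}d\theta.
\]
Hence each derivative of this ratio, and of $\omega$, is bounded on $[2/5,1]$ uniformly in $T$. Fix a smooth cutoff $\varphi$ equal to $0$ on $[0,2/5]$ and to $1$ on $[1/2,1]$. The function
\[
G(\zeta)=\varphi(\zeta)\frac{\omega(\zeta)^{l+1}}{\zeta(1-\zeta)}
\]
has derivatives of order at most $m$ bounded by $C$ on $[0,1]$. Let $\Pi$ be the polynomial of least degree that interpolates $G$ at the distinct $\zeta_j$. Its degree is at most $m$. Its coefficients are bounded by $C$, by Newton's formula and the mean value theorem for divided differences. Take
\[
H(z)=\Pi(z^T)\cdot\frac1T\sum_{n=T}^{2T-1}z^n.
\]
At $z=1-x_j$ the second factor is $\zeta_j(1-\zeta_j)/\omega(\zeta_j)$, read as $1$ if $x_j=0$. So $H$ has the required values and coefficients.
\end{proof}

The second lemma is the source of the square root.

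\begin{lemma}\label{lem:mom}
For any real weights $c_j$ on at most $m$ points $(X_j,Y_j)\in[\rho,1]^2$, where $\rho>0$,
\[
\Big|\sum_jc_j\Big|\le C\rho^{-2m}\max_{a,b\ge1,\ ab\le m}\Big|\sum_jc_jX_j^aY_j^b\Big|.
\]
\end{lemma}

\begin{proof}
Adding zero weights, we may assume there are $m$ points. We first show that for all points in $[0,1]^2$ and all weights $\alpha_j$, the moments $\mu_{(a,b)}=\sum_j\alpha_jX_j^aY_j^b$, $a,b\ge0$, satisfy
\begin{equation}\label{eq:cross}
\max_{a,b<m}|\mu_{(a,b)}|\le C\max_{(a+1)(b+1)\le m}|\mu_{(a,b)}|.
\end{equation}
Suppose not. Then there is a sequence of configurations in which the left maximum is $1$ and the right maximum tends to $0$. In the index $a$, the moments obey the linear recurrence with characteristic polynomial $\prod_j(z-X_j)$, whose coefficients are bounded. The same holds in $b$. So each moment is bounded along the sequence, and on a subsequence all moments converge. The limit $\mu^*$ is not identically zero, but it vanishes when $(a+1)(b+1)\le m$.

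Let $u_0=(a,b)$ be the lexicographically least index with $\mu^*_{u_0}\ne0$. Consider the matrix with entries $\mu_{u+(u_0-u')}$, for $u,u'\in\{0,\dots,a\}\times\{0,\dots,b\}$. It is a sum of $m$ matrices of rank at most one, so its limit has rank at most $m$. If $u$ precedes $u'$ lexicographically, then $u_0+u-u'$ precedes $u_0$. The limit is therefore triangular, with diagonal entries $\mu^*_{u_0}\neq0$. Hence $(a+1)(b+1)\le m$, a contradiction. This proves Eq.\ \eqref{eq:cross}.

The polynomial
\[
\Big(1-\prod_j(1-X/X_j)\Big)\Big(1-\prod_j(1-Y/Y_j)\Big)
\]
equals $1$ at every point. It contains only monomials $X^aY^b$ with $1\le a,b\le m$, and its coefficients have absolute sum at most $(2/\rho)^{2m}$. Sum it against the weights $c_j$ and apply Eq.\ \eqref{eq:cross} with $\alpha_j=c_jX_jY_j$.
\end{proof}

\subsubsection{Time scales of the heads}

Fix an ensemble. For head $j$, write $g_j=\beta_jV_j$ and
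\[
x_j=\E_0\beta_j,\quad y_j=\E_1\beta_j,\quad w^0_j=\frac{\E_0g_j}{x_j},\quad w^1_j=\frac{\E_1g_j}{y_j},\quad c_j=w^1_j-w^0_j.
\]
Put $p_j=1-x_j$ and $q_j=1-y_j$. There is an integer $K\ge2$, independent of the ensemble, with
\begin{equation}\label{eq:K}
y_j\le K(x_j+\eps),\qquad x_j\le K(y_j+\eps).
\end{equation}
If the likelihood ratios are bounded, $K$ is a constant. In general, for any $\delta\in(0,1)$, H\"older's inequality and $0\le\beta_j\le1$ give
\[
y_j\le C_\delta x_j^{1-\delta}\le C_\delta\eps^{-\delta}(x_j+\eps),
\]
and likewise with $x_j$ and $y_j$ exchanged. So we may take $K=O(\eps^{-\delta})$ with $\delta$ as small as we like. It suffices to prove
\begin{equation}\label{eq:goal}
R\ge cK^{-C}\eps^{k/(k+1)}
\end{equation}
with $C$ independent of $\delta$.

For an integer $T\ge2$, call head $j$ \emph{slow} if $\max(x_j,y_j)\le1/(2T)$, and \emph{fast} if $\min(x_j,y_j)\ge1/T$. Call $T$ \emph{good} if every head is slow or fast. By convention $T=1$ is good, with all heads slow. Let $J(T)$ be the set of slow heads.

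Put $\tau=\eps^{-1/(k+1)}\le\eps^{-1/2}$ and $M=4K$. If a head is neither slow nor fast at $T\le\tau$, then Eq.\ \eqref{eq:K} gives
\[
\max(x_j,y_j)\in\Big(\frac1{2T},\frac{2K}T\Big).
\]
These intervals are disjoint as $T$ ranges over the powers of $M$. So at most $m$ of the powers up to $\tau$ fail to be good. List the good ones as $1=T_0<\dots<T_I\le\tau$. Then
\[
T_{i+1}\le M^{m+1}T_i,\qquad T_I\ge\tau M^{-m-1}.
\]
For small $\delta$ and $\eps$ we have $T_I\ge2$ and $(2m+2)\tau\le N$.

The heads that are fast at $T_I$ form a set $F$. It is the disjoint union of the bands $F_i=J(T_i)\setminus J(T_{i+1})$, $0\le i<I$, and
\begin{equation}\label{eq:band}
(T_ix_j,T_iy_j)\in[M^{-m-1},1]^2\qquad\text{for }j\in F_i.
\end{equation}

\subsubsection{Low noise limits the weight of the fast heads}

Condition on the event $E=\{s_0=s_{-1}=\dots=s_{-N+1}=0\}$. By (P), $\E[(U_0-v_0)^2\mid E]\le CR$. Given $E$, the observations $o_0,\dots,o_{-N+1}$ are independent with law $\nu_0$, and are independent of the heads at time $-N$. Let $L=d\nu_1/d\nu_0$. The variables
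\[
Z_S=\prod_{n\in S}(L(o_{-n})-1),\qquad S\subseteq\{0,\dots,N-1\},
\]
are orthogonal, with squared norms $(\E_0(L-1)^2)^{|S|}$.

With $\tilde g_j=g_j-w^0_j\beta_j$, Eq.\ \eqref{eq:rvf} gives
\[
V^{\beta_j}_0-w^0_j=\sum_{t=0}^{N-1}\tilde g_j(o_{-t})\prod_{l<t}(1-\beta_j(o_{-l}))+(V^{\beta_j}_{-N}-w^0_j)\prod_{l<N}(1-\beta_j(o_{-l})).
\]
The factors satisfy
\[
\E_0\tilde g_j=0,\quad \E_0[(L-1)\tilde g_j]=c_jy_j,\quad \E_0(1-\beta_j)=p_j,\quad \E_0[(L-1)(1-\beta_j)]=x_j-y_j.
\]
Let $|S|=d\ge1$ and $\max S=n+d-1$. Multiply the expansion by $Z_S$ and take expectations. In the sum over $t$, only $t=\max S$ survives. The term from time $-N$ depends on $S$ only through $d$. Hence, for a number $\alpha^{(d)}$ independent of $n$,
\[
\E[(U_0-v_0)Z_S\mid E]=A_d(n):=\alpha^{(d)}+\sum_jc_jy_j(x_j-y_j)^{d-1}p_j^n.
\]
There are $\binom{n+d-1}{d-1}\ge(n+1)^{d-1}/(d-1)!$ such sets $S$. For $d\le k$ and $T\le\tau$, Bessel's inequality therefore gives
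\[
\sum_{n=T-1}^{(m+2)T}A_d(n)^2\le CT^{1-d}R.
\]
Apply Lemma \ref{lem:sep} at a good $T$, treating $\alpha^{(d)}$ as a term with rate $0$. For $1\le l\le m$ that term contributes nothing, so
\[
\Big|\sum_{j\in J(T)}c_jy_j(x_j-y_j)^{d-1}x_j^l\Big|\le CT^{-l-d/2}\sqrt R.
\]
Use this at $T_i$ and $T_{i+1}$, subtract the sums, and multiply by $T_i^{l+d}$. With $X_j=T_ix_j$ and $Y_j=T_iy_j$, we obtain
\[
\Big|\sum_{j\in F_i}c_jY_j(X_j-Y_j)^{d-1}X_j^l\Big|\le C\sqrt{\tau^kR}\qquad(1\le d\le k,\ 1\le l\le m).
\]
Let $a,b\ge1$ with $ab\le m$ and $b\le k$. Then
\[
X^aY^b=\sum_{d=1}^b(-1)^{d-1}\binom{b-1}{d-1}Y(X-Y)^{d-1}X^{a+b-d},
\]
and $1\le a+b-d\le ab\le m$. Therefore
\begin{equation}\label{eq:small}
\Big|\sum_{j\in F_i}c_jX_j^aY_j^b\Big|\le C\sqrt{\tau^kR}.
\end{equation}
The same argument in state $1$ exchanges $x_j$ with $y_j$ and changes the sign of $c_j$. It proves Eq.\ \eqref{eq:small} when $ab\le m$ and $a\le k$. Since $m<(k+1)^2$, these two cases cover all pairs with $ab\le m$. Now apply Lemma \ref{lem:mom} to each band, using Eq.\ \eqref{eq:band}. At most $m$ bands are nonempty, so
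\begin{equation}\label{eq:noise}
\Big|\sum_{j\in F}c_j\Big|\le CM^{2m(m+1)}\sqrt{\tau^kR}.
\end{equation}

\subsubsection{A quick response requires weight on the fast heads}

Let $T=T_I$. For $n,n'\ge0$, let $G_{n',n}$ be the event that $s_0=\dots=s_{n'}=1$ and that the next $n$ states are $0$. Put $e_j=\E[V^{\beta_j}_0\mid s_0=1]-w^1_j$. By the Markov property and Eq.\ \eqref{eq:rvf},
\[
\Phi(n',n):=\E[U_{n'+n}\mid G_{n',n}]-v_0=\sum_jw^0_j-v_0+\sum_j(c_j+e_jq_j^{n'})p_j^n.
\]
Fix $n'\le mT$. When shifted to end at a common time, the events $G_{n',n}$ are disjoint for different $n$. Stationarity, Jensen's inequality and (P) give
\begin{equation}\label{eq:step}
\sum_{n=1}^{(m+2)T}\Phi(n',n)^2\le CR/\eps,\qquad|\Phi(n',0)-(v_1-v_0)|\le C\sqrt R.
\end{equation}
To remove the unknown $e_j$ from the fast heads, let
\[
H(z)=\sum_{n'}H_{n'}z^{n'}=\prod_{j\in F}\frac{z^T-q_j^T}{1-q_j^T}.
\]
This polynomial has degree at most $mT$ and satisfies $H(1)=1$. Since $q_j^T\le e^{-1}$ for $j\in F$, we also have $\sum_{n'}|H_{n'}|\le3^m$. So the sequence
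\[
A(n)=\sum_{n'}H_{n'}\Phi(n',n)=\sum_jw^0_j-v_0+\sum_j\big(c_j+e_jH(q_j)\big)p_j^n
\]
obeys both bounds in Eq.\ \eqref{eq:step}. Its coefficient at each $j\in F$ is exactly $c_j$. Lemma \ref{lem:sep} with $l=0$ gives $|A(0)-\sum_{j\in F}c_j|\le C\sqrt{R/(\eps T)}$. Together with Eq.\ \eqref{eq:noise}, this yields
\[
\Delta\le CK^C\sqrt R\,\big(1+(\eps\tau)^{-1/2}+\tau^{k/2}\big).
\]
Since $(\eps\tau)^{-1}=\tau^k=\eps^{-k/(k+1)}$, Eq.\ \eqref{eq:goal} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{app:upper}

Here $c$ and $C$ do not depend on $k$. The function $v$ is a constant plus a linear combination of $\ell-1$ indicators. It therefore suffices to estimate one indicator $z$ with $k^2$ heads. When $k=1$, the $\ell-1$ heads can be given the same constant emphasis, and they merge into one.

By linear independence of the $\nu_i$, there is a bounded $f$ with $\E_if=z(i)$ for all $i$. Fix $D\ge1$ with $|f|,|1-f|\le D$. Use the grid ensemble of Eq.\ \eqref{eq:grid} with $\xi_a=1+a\delta$ and $0<\delta\le1/(4kD)$. Then $\kappa_{ab}\ge1/2$, so all heads are valid RVFs.

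\subsubsection{The ensemble as a path integral}

For $u\ge0$, define
\[
B(u)=\int_0^uf(o_{-\lfloor u'/h\rfloor})\,du',\qquad A(u)=u-B(u).
\]
Reading backwards in time, $B$ accumulates evidence for $z=1$ and $A$ accumulates evidence for $z=0$. Both are $D$-Lipschitz. Integrating over each interval $[nh,(n+1)h)$ and comparing with Eq.\ \eqref{eq:series} shows that
\[
U_0=\int_0^\infty\sum_{a,b}\lambda_a\lambda_b\,\xi_be^{-\xi_aA-\xi_bB}\,dB.
\]
For a smooth function $G$, the sum $\sum_a\lambda_aG(\xi_a)$ is the value at $0$ of its interpolating polynomial. As $\delta\to0$, this tends to the value at $0$ of its Taylor polynomial of degree $k-1$ around $1$. So the integrand tends to $\phi(A)\psi(B)$, where
\[
\phi(x)=e^{-x}\sum_{l<k}\frac{x^l}{l!},\qquad\psi(x)=-\phi'(x)=\frac{e^{-x}x^{k-1}}{(k-1)!}.
\]
For $\xi,\xi'\in[1,1+k\delta]$ we have $\xi A+\xi'B\ge u/2$. Newton's formula in the two variables then bounds the integrand by $C_k(1+u)^{2k}e^{-u/2}$, uniformly in $\delta$ and in the observations. By dominated convergence, $U_0$ tends in $L^2$ to
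\[
W=\int_0^\infty\phi(A)\psi(B)\,dB.
\]
Since $\LL_m$ is an infimum, it suffices to bound $\E(W-z(s_0))^2$.

We record two facts. First,
\begin{equation}\label{eq:parts}
\phi(A)\psi(B)\,dB+\psi(A)\phi(B)\,dA=-d[\phi(A)\phi(B)].
\end{equation}
Because $A+B=u$, the product $\phi(A)\phi(B)$ tends to $0$. Hence $1-W$ is the same integral as $W$ with $f$ replaced by $1-f$.

Second, $\sum_{l<k}(Du)^l/l!\le(4D)^{k-1}e^{u/4}$. With $u_0=4k\log(4D)$, this gives $|\phi(A)\psi(B)B'|\le e^{(u_0-u)/2}$, and so
\begin{equation}\label{eq:tail}
\int_u^\infty|\phi(A)\psi(B)|\,|dB|\le2e^{(u_0-u)/2}\qquad\text{for all }u\ge0.
\end{equation}

\subsubsection{Error without switches}

Suppose that all observations are drawn from one state. By the first fact we may assume $z=0$ there. Then $A(u)\to\infty$ almost surely, and integration by parts gives $W=\int_0^\infty\psi(A)(1-\phi(B))\,dA$. For any $t\ge2$,
\[
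|1-\phi(B)|\le\frac{e^{|B|}|B|^k}{k!}\le t^{-k}e^{(t+1)|B|},\qquad|\psi(A)|\le e^{-u+|B|}\frac{(Du)^{k-1}}{(k-1)!}.
\]
Therefore
\[
|W|\le(D/t)^k\int_0^\infty\frac{u^{k-1}e^{-u}}{(k-1)!}\,e^{2t|B(u)|}\,du.
\]
Hoeffding's lemma gives $\E e^{4t|B(u)|}\le2e^{8t^2D^2hu}$. Take $t=(8D^2h)^{-1/2}$, which is at least $2$ when $h\le1/(32D^2)$. By Minkowski's inequality,
\begin{equation}\label{eq:steady}
\E W^2\le2(2D/t)^{2k}=2(32D^4h)^k.
\end{equation}

\subsubsection{Error after recent switches}

Condition on an arbitrary hidden path. Let $J$ count the $n\ge1$ with $nh<u_0$ and $s_{-n}\ne s_{-n+1}$. We show that for $h$ below a constant,
\begin{equation}\label{eq:transient}
\E[W^2\mid\text{path}]\le C(J+1)^2.
\end{equation}
Let $\bar A,\bar B\ge0$ be the conditional means of $A,B$. Put
\[
\Xi=\sup_{u\le u_0}|B-\bar B|=\sup_{u\le u_0}|A-\bar A|.
\]
Doob's inequality gives $\E\Xi^2\le4D^2hu_0\le Ck$. The maximal form of Hoeffding's inequality gives
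\[
\PP(\Xi>k/8)\le2\exp\big(-k^2/(128D^2hu_0)\big)\le2e^{-u_0}
\]
for $h$ below a constant, because $u_0/k$ is constant. By Eq.\ \eqref{eq:tail}, $W^2\le4e^{u_0}$ always. So the event $\Xi>k/8$ contributes at most $8$ to Eq.\ \eqref{eq:transient}.

Now suppose $\Xi\le k/8$. On $[0,\infty)$, $\psi$ is a unimodal probability density with maximum at most $C/\sqrt k$. On $[-k/8,0]$ it is monotone, and its absolute value is at most
\[
|\psi(-k/8)|=8e^{k/8}(k/8)^k/k!\le8\cdot2^{-k}.
\]
So on $[-k/8,\infty)$ we have $|\phi|\le C$, and the total variation of $\psi$ is at most $C/\sqrt k$.

Split $[0,u_0]$ into $J+1$ intervals on which the hidden state is constant. On an interval with $z=1$, the function $\bar B$ has slope $1$. The contribution of that interval to $W$ is at most
\[
C\int_0^\infty\sup_{|x'-x|\le\Xi}|\psi(x')|\,dx
\le C\int_0^\infty\Big(\psi(x)+\int_{x-\Xi}^{x+\Xi}|\psi'|\Big)dx
\le C\Big(1+\frac{\Xi}{\sqrt k}\Big)
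\]
in absolute value. On an interval with $z=0$, the function $\bar A$ has slope $1$. The same bound follows from Eq.\ \eqref{eq:parts}, since the boundary terms are bounded. The integral beyond $u_0$ is at most $2$. Squaring and taking expectations proves Eq.\ \eqref{eq:transient}.

\subsubsection{Combining the bounds}

Each step switches with conditional probability at most $\eps$. So $\E J^2\le\mu+\mu^2$, where $\mu=\eps u_0/h$. By Eq.\ \eqref{eq:transient}, the paths with $J\ge1$ contribute at most $C(\mu+\mu^2)$ to the loss.

Let $n_*$ be the least $n\ge1$ with $s_{-n}\ne s_0$. Then $\PP(n_*=n)\le\eps$. If $J=0$, then $n_*h\ge u_0$. Replace all observations at lags $n\ge n_*$ by fresh draws from $\nu_{s_0}$. The resulting integral $\widetilde W$ has mean squared error bounded as in Eq.\ \eqref{eq:steady}. By Eq.\ \eqref{eq:tail},
\[
\E[(W-\widetilde W)^2\mathbf 1_{J=0}]\le16\eps\sum_{n:\,nh\ge u_0}e^{u_0-nh}\le C\eps/h.
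\]
Altogether,
\[
\E(W-z(s_0))^2\le C\big[(32D^4h)^k+\mu+\mu^2\big].
\]
Take $h=c\,\eps^{1/(k+1)}$ with $c$ a small constant. The first term is at most $\eps^{k/(k+1)}$. Also $\mu\le Ck\eps^{k/(k+1)}$, which is bounded because $k\le\log(1/\eps)$. This proves (b). For $k=\lfloor\log(1/\eps)\rfloor$ we have $\eps^{-1/(k+1)}\le e$, which gives the last statement of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

Rescale so that $v_i=i$. For a single head, let $g=\beta V$, $x=\E_0\beta$ and $y=\E_1\beta$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $U_t$ given $s_t=i$, and put $\theta=\mu_1-\mu_0$. Then
\[
R=\tfrac12\big(\sigma_0^2+\sigma_1^2+\mu_0^2+(1-\mu_1)^2\big).
\]
Given $s_t$, the previous state differs with probability $\eps$, and $U_{t-1}$ is independent of $o_t$. Hence
\begin{equation}\label{eq:means}
\mu_0=(1-x)(\mu_0+\eps\theta)+\E_0g,\qquad\mu_1=(1-y)(\mu_1-\eps\theta)+\E_1g.
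\end{equation}
With $G=(1-\beta)(\mu_0+\eps\theta)+g$, we also have
\begin{equation}\label{eq:var}
\sigma_0^2=\E_0[(1-\beta)^2]\,\big[(1-\eps)\sigma_0^2+\eps\sigma_1^2+\eps(1-\eps)\theta^2\big]+\operatorname{Var}_0G.
\end{equation}
A symmetric equation holds for $\sigma_1^2$.

\paragraph{Upper bound:} Use Eq.\ \eqref{eq:opt} and put $\alpha=\sqrt{\eps/\chi^2}$. Without the cap at $1$, we would have $g=\alpha(L-1)$ and $\beta-g=\alpha(L^{-1}-1)$. All moments of $L$ and $L^{-1}$ are finite, so the cap changes the first and second moments of $\beta$, $g$ and $\beta-g$ by $O(\alpha^3)$. Thus
\[
x=\alpha\chi^2+O(\alpha^3),\quad\E_0g=O(\alpha^3),\quad\E_0g^2=\alpha^2\chi^2+O(\alpha^3),\quad\E_0\beta^2=O(\alpha^2).
\]
The same estimates hold in state $1$, with $y$ in place of $x$ and $\beta-g$ in place of $g$. Eq.\ \eqref{eq:means} gives $|\mu_0|+|1-\mu_1|\le C\alpha(1+|\theta|)$. So $\theta=1+O(\alpha)$ and both biases are $O(\alpha)$. It follows that $\operatorname{Var}_0G=\alpha^2\chi^2(1+O(\alpha))$. Adding Eq.\ \eqref{eq:var} to its counterpart gives
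\[
\big(2\alpha\chi^2+O(\alpha^2)\big)(\sigma_0^2+\sigma_1^2)=2(\eps+\alpha^2\chi^2)(1+O(\alpha)).
\]
Since $\eps=\alpha^2\chi^2$, we get $R=\alpha(1+O(\alpha))$.

\paragraph{Lower bound:} We may restrict to heads with $R\to0$, so that $\theta\to1$ and $\sigma_i\to0$. By Eq.\ \eqref{eq:means},
\[
\E_1G-\E_0G=\theta\big(1-(1-y)(1-2\eps)\big),
\]
which is at least $\theta y$. By Cauchy--Schwarz, $(\E_1G-\E_0G)^2\le\chi^2\operatorname{Var}_0G$. Also $\E_0[(1-\beta)^2]\ge(1-x)^2$. Eq.\ \eqref{eq:var} therefore gives
\[
\sigma_0^2\ge\theta^2\,\frac{(1-x)^2\eps(1-\eps)+y^2/\chi^2}{2x+\eps}.
\]
The same bound holds for $\sigma_1^2$ with $x$ and $y$ exchanged. Both variances tend to $0$. The terms involving $\chi^2$ then force $\max(x,y)\to0$, and the other terms force $\eps=o(\min(x,y))$. By the inequality of arithmetic and geometric means,
\[
R\ge\frac{1-o(1)}4\Big(\frac\eps x+\frac\eps y+\frac{y^2}{\chi^2x}+\frac{x^2}{\chi^2y}\Big)\ge(1-o(1))\sqrt{\eps/\chi^2}.
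\]
This matches the upper bound. \qed

\subsection{Proof of Proposition \ref{prop:base}}\label{app:base}

\paragraph{(a)} We may assume $R\le\sqrt\eps$. For $1\le n\le N$, consider the events
\[
G_n=\{s_{-n}=1,\ s_{-n+1}=\dots=s_0=0\},\qquad G'_n=\{s_{-n}=\dots=s_0=1\}.
\]
By (P), the event $|U_0-v_1|\ge\Delta/2$ has probability at most $CR$ given $G'_n$. The two conditional laws of the observations differ only in the last $n$ coordinates. Their likelihood ratio has second moment at most $C^n$. By Cauchy--Schwarz, the same event has probability at most $(C^{n+1}R)^{1/2}$ given $G_n$. This is at most $1/2$ for $n\le c\log(1/\eps)$. Each of these disjoint events $G_n$ therefore contributes at least $c\eps$ to $R$.

\paragraph{(b)} With constant emphasis, $U_0=\sum_{n\ge0}f_n(o_{-n})$ for some functions $f_n$. Let $T=\lceil\eps^{-1/2}\rceil$ and $d_n=\E_1f_n-\E_0f_n$. Conditioning on $s_0=\dots=s_{-T}=0$ gives
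\[
\sum_{n<T}d_n^2\le C\sum_{n<T}\operatorname{Var}_0f_n\le CR.
\]
For $0\le n\le T$, let $\Phi(n)$ be the mean of $U_0$ given that $s_{-l}=0$ for $0\le l<n$ and $s_{-l}=1$ for $n\le l\le T$. Then
\[
|\Phi(n)-\Phi(0)|=\Big|\sum_{l<n}d_l\Big|\le C\sqrt{TR}.
\]
By (P), $|\Phi(0)-v_1|\le C\sqrt R$ and $\sum_{n=1}^T(\Phi(n)-v_0)^2\le CR/\eps$. Choosing the best $n$ gives
\[
\Delta\le C\sqrt R\,\big(1+\sqrt T+(\eps T)^{-1/2}\big),
\]
so $R\ge c\sqrt\eps$.

\paragraph{(c)} Constants here depend on $k$. Rescale so that $v=z$ is an indicator, and take $f$ and $n_*$ as in Appendix \ref{app:upper}. Let $Z_t=(1-h)Z_{t-1}+hf(o_t)$. By the binomial theorem, $H_t=(Z_t,Z_t^2,\dots,Z_t^{2k-1})$ obeys a triangular recurrence.

Hermite interpolation gives a polynomial $\Pi$ of degree at most $2k-1$ with $|\Pi(x)-i|\le C|x-i|^k$ for $i\in\{0,1\}$ and $|x|\le D$. Use the readout $\Pi(Z_t)$. Given the hidden path, $Z_0-z(s_0)$ is a centered sum plus a bias. The centered sum has $2k$-th moment $O(h^k)$, by Hoeffding's inequality. The bias is at most $(1-h)^{n_*}$ in absolute value, and $\E(1-h)^{2kn_*}\le\eps/h$. So $R\le C(h^k+\eps/h)$, and $h=\eps^{1/(k+1)}$ gives the claim. \qed

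\end{document}
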